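# Asynchronous Surrogate Lagrangian Relaxation With Fast and Slow Subsystems: A Square-Root Law for Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Price-based coordination allows the subsystems of a bounded mixed-integer linear program (MILP) to solve their subproblems at different speeds. The existing convergence theorem for distributed and asynchronous surrogate Lagrangian relaxation (DA-SLR) rests on one bound for the slowest subsystem and gives no rate. In this article, that bound is replaced by the quantity that governs the worst-case rate. Each stored solution is assumed to be optimal at an earlier price, or to improve on such a solution through boundedly many price changes. Let $B_i$ be the diameter of the contributions of subsystem $i$ to the coupling constraints, $\bar a_i$ the mean age of its latest completed solve over $K$ iterations, and $R$ a bound on the initial distance to the optimal multipliers. With a suitable constant stepsize, the averaged multipliers have dual error $O(R\sum_i B_i\sqrt{\bar a_i/K})$ for every order of arrivals. A restarted version attains this rate without knowing the delays or $K$. For every profile of fixed latencies not exceeding $K$, no deterministic coordinator improves on it by more than a constant factor, if the number of coupling constraints may grow with $K$. With the original stepsizes, whose step lengths decay as $k^{-1/M}$, the multipliers converge to one optimal point when ages are $o(k^{1/M})$.**

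***Note to Practitioners*—A slow subsystem that has a small share of the shared resources costs less than the usual analysis suggests. Among $I$ subsystems of equal size, one may be $I^2$ times slower than the rest while the iteration bound grows by only a constant factor. Solvers may report intermediate solutions, but they must complete a search from time to time. The guarantees concern prices and dual values, not feasible schedules.**

***Index Terms*— Asynchronous algorithms, delays, lower complexity bounds, mixed-integer linear programming (MILP), surrogate Lagrangian relaxation (SLR).**

## I. Introduction

In a networked factory, machines and parts can compute their own plans while a coordinator reconciles those plans through prices. The subproblems differ in difficulty, and links occasionally fail. A coordinator that waits for every subsystem therefore works at the pace of the slowest one.

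Such systems are commonly modeled as separable MILP problems and decomposed by Lagrangian relaxation (LR) [2]. Bragin, Yan, and Luh [1] introduced DA-SLR, in which multipliers are updated from the latest available solution of each subsystem. Their main theorem asserts convergence to optimal multipliers if every subsystem reports within any $D$ consecutive iterations. It provides no rate. Moreover, $D$ does not distinguish one slow subsystem from many, or one outage from permanent slowness.

The usual analysis of delayed subgradients assumes that multipliers may move at full speed while a solution ages. In the notation of the abstract, this gives a dual error of order

$$R\sqrt{\frac{G\sum_i B_i\bar a_i}{K}},\tag{1}$$

where $G$ bounds the constraint violations. When subsystems compete for the same resources, $G$ is of order $\sum_iB_i$, and (1) depends on the weighted arithmetic mean of the ages.

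In Section III, the same iteration is shown to have an error of order

$$\frac{R}{\sqrt K}\sum_i B_i\sqrt{\bar a_i},\tag{2}$$

provided that stored solutions descend from completed searches (Assumption 2). Thus the *square roots* of the ages are averaged. For $G$ of order $\sum_iB_i$, the Cauchy–Schwarz inequality shows that (2) is never of larger order than (1), and their ratio can be arbitrarily small. The reason is that multipliers cannot keep moving at full speed. On average, their movement over $a$ iterations is bounded in proportion to $\sqrt a$, with a coefficient that depends on the errors being estimated. This feedback closes the estimate.

A lower bound shows that (2) is optimal among deterministic coordinators for fixed latencies and sufficiently many coupling constraints. Convergence of the multipliers under the stepsizes of [1] is also established, with a rate and with unbounded ages.

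In Section IV, two examples are worked out. The first explains why Assumption 2 is needed. The second compares the bounds on generalized assignment problems.

## II. Literature Review

Standard and surrogate LR are reviewed in Section II-A, and asynchronous methods in Section II-B. Complexity results for unequal speeds are reviewed in Section II-C. The techniques borrowed in this article are identified in Section II-D.

### A. Standard and Surrogate Lagrangian Relaxation

Standard LR solves every subproblem before each update [2]. The surrogate subgradient method [3] requires only an improvement over the previous solution, and SLR [4] adds stepsizes that do not use the optimal dual value. Later level-based methods estimate that value in order to use Polyak steps [5], [6]; see the survey [7]. These works do not quantify the effect of unequal delays.

### B. Distributed and Asynchronous Coordination Methods

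*1) Subgradient methods:* Nedić, Bertsekas, and Borkar [8] analyze asynchronous incremental subgradient methods in which all components are used with the same long-term frequency. Aggregated methods, which reuse the latest information from every component, are discussed in [9]. Partially asynchronous subgradient methods for stochastic integer programs appear in [10]. In online learning, the maximum delay can be replaced by the mean delay [11]. Bound (1) is what the argument of [8] and [11] yields for DA-SLR; it is derived in Remark 1.

*2) Other methods:* Rates under delays are available for smooth components [12]. Asynchronous bundle methods [13], [14] apply to nonsmooth duals, but they store cuts and solve a master problem at each update.

### C. Complexity With Unequal Speeds

Gradient sliding [15] evaluates the smooth and nonsmooth parts of an objective at different frequencies, according to a schedule chosen by the algorithm. Lower bounds for parallel and delayed oracles are given in [16], and optimal time complexities for stochastic gradient workers of unequal speeds in [17]. To the author's knowledge, neither (2) nor a matching lower bound has been obtained for nonsmooth components with individual delays.

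### D. Techniques Used in the Proofs

Using an earlier iterate as the comparison point comes from last-iterate analysis [18]. The envelope in Proposition 4 is a covering device of Whitney type. The lower bound builds on the resisting oracle of Nemirovski and Yudin [19]; the added ingredient is one block length per subsystem on a common set of directions. Step 4 uses Hoffman's error bound [20] and an induction in the spirit of the perceptron boundedness theorem [21]. The doubling and restarting devices of Section III-D are standard; for the latter, see [22].

## III. Convergence of Distributed and Asynchronous Surrogate Lagrangian Relaxation

The system is formulated in Section III-A, and the method in Section III-B. The Main Theorem is stated and proved in Section III-C. Stepsize selection is discussed in Section III-D.

### A. MILP System With Distributed Subsystems

Consider the feasible problem

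$$\min_{x_i\in X_i}\ \sum_{i=1}^I f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_{i=1}^I g_i(x_i)=0.\tag{3}$$

The sets $X_i$ are bounded mixed-integer linear sets, and $f_i:X_i\to\mathbb R$ and $g_i:X_i\to\mathbb R^m$ are affine. Some coupling rows may be inequalities "$\le0$." Let $\Omega\subseteq\mathbb R^m$ be the set of multipliers that are nonnegative in those rows. Norms are Euclidean. Define

$$L_i(x_i,\lambda)=f_i(x_i)+\lambda^Tg_i(x_i),\qquad q_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda),$$

and put $L=\sum_iL_i$ and $q=\sum_iq_i$.

*Assumption 1 (Finite Candidate Sets):* Subsystem $i$ returns solutions from a finite set $V_i\subseteq X_i$ that contains a minimizer of $L_i(\cdot,\lambda)$ for every $\lambda$. □

For example, $V_i$ may consist of the vertices of the polytopes obtained by fixing the integer variables. Put

$$B_i=\max_{y,y'\in V_i}\|g_i(y)-g_i(y')\|,$$

and let $G>0$ bound $\|g(x)\|$ on $V=\prod_iV_i$. The subproblem gap

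$$\varphi_i(y,\lambda)=L_i(y,\lambda)-q_i(\lambda)=\max_{y'\in V_i}\{L_i(y,\lambda)-L_i(y',\lambda)\},\qquad y\in V_i,$$

is nonnegative and $B_i$-Lipschitz in $\lambda$.

The function $q$ is concave, polyhedral, and $G$-Lipschitz. By feasibility, it is bounded above on $\Omega$, so it attains its maximum $q^*$ on a nonempty set $\Lambda^*\subseteq\Omega$. Hoffman's theorem [20] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Applied to $\Lambda^*=\{\lambda\in\Omega:L(x,\lambda)\ge q^*\text{ for all }x\in V\}$, it gives $\mu>0$ such that

$$q^*-q(\lambda)\ge\mu\operatorname{dist}(\lambda,\Lambda^*),\qquad\lambda\in\Omega.\tag{4}$$

### B. Distributed and Asynchronous Surrogate Lagrangian Relaxation

At iteration $k$, the coordinator holds a solution $x_i^k\in V_i$ of each subproblem. Starting from $\lambda^0\in\Omega$, it computes and broadcasts

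$$\lambda^{k+1}=P_\Omega\big(\lambda^k+s_kg(x^k)\big),\qquad s_k>0,\tag{5}$$

where $P_\Omega$ is the projection onto $\Omega$. An iteration may be triggered by an arrival or by a timer. The stepsizes of [1] are

$$s_k\|g(x^k)\|=\alpha_ks_{k-1}\|g(x^{k-1})\|,\qquad \alpha_k=1-\frac1{Mk^{1-k^{-r}}},\tag{6}$$

with $M>1$ and $0<r<1$. Under (6), as in [1], updates with $g(x^k)=0$ are skipped and not counted.

*Assumption 2 (Anchored Surrogate Solutions):* For each $i$, there are an integer $H_i\ge1$, tolerances $\varepsilon_{i,k}\ge0$, and a nondecreasing sequence of indices $0\le b_i(k)\le k$ with the following property. For every $k$, there are indices $b_i(k)=j_1\le\dots\le j_h\le k$, with $h\le H_i$, and solutions $y_1,\dots,y_h=x_i^k$ in $V_i$ such that

$$\varphi_i(y_1,\lambda^{j_1})\le\varepsilon_{i,k},\qquad L_i(y_n,\lambda^{j_n})\le L_i(y_{n-1},\lambda^{j_n}),\quad 2\le n\le h.\tag{7}$$

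□

The second inequality is the surrogate optimality condition of [1], with equality allowed. An exact solver has $H_i=1$ and $\varepsilon_{i,k}=0$. A branch-and-cut solver that keeps its price until the search is complete, and meanwhile reports every improved incumbent, has $H_i=2$. The tolerances cover early stopping and inexact initial solutions.

The anchor $y_1$ is a requirement that [1] does not state. Example 1 shows that convergence can fail without it.

The *age* of subsystem $i$ is $a_i(k)=k+1-b_i(k)$. No bound on it is assumed. Define

$$\theta_k=\sum_{j<k}s_j,\qquad A_{i,k}=\theta_{k+1}-\theta_{b_i(k)},\qquad \varepsilon_k=\sum_i\varepsilon_{i,k}.$$

Thus $A_{i,k}\ge s_k$ is the age measured in stepsizes. For a horizon $K$, put $\bar a_i=K^{-1}\sum_{k<K}a_i(k)$ and

$$S_K=\sum_iH_iB_i\Big(\sum_{k<K}s_kA_{i,k}\Big)^{1/2},\qquad \Gamma_K=\sum_iH_iB_i\sqrt{\bar a_i}.\tag{8}$$

*Fixed-Latency Model:* The lower bound concerns arbitrary deterministic coordinators. Such a coordinator knows the numbers $I$, $m$, $K$, $R$, $B_i$, and $D_i$, and learns the subproblems only through replies. A reply is an optimal subproblem solution together with its values $f_i$ and $g_i$. Replies at $\lambda^0=0$ are given at the start.

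In each round $n=1,\dots,K-1$, the coordinator may send a price to each subsystem, possibly a different price to each. The reply of subsystem $i$ can be used from round $n+D_i$ onward. In round $K$, the coordinator outputs $\hat\lambda$.

DA-SLR fits this model, with $\lambda^n$ formed in round $n$. If each subsystem receives the current price whenever it is free, then $H_i=1$, $\varepsilon_k=0$, and $a_i(k)\le2D_i$.

### C. Convergence and Optimal Dependence on Delays

**Main Theorem:** Suppose that Assumptions 1 and 2 hold, that multipliers are updated by (5), and that $R>0$ satisfies $R\ge\operatorname{dist}(\lambda^0,\Lambda^*)$.

**(a)** For all positive stepsizes, including (6), and every $K\ge1$,

$$\sum_{k<K}s_k\big(q^*-q(\lambda^{k+1})\big)\le R^2+800S_K^2+2\sum_{k<K}s_k\varepsilon_k.\tag{9}$$

In particular, let $s_k=R/(\Gamma\sqrt{800K})$, where $\Gamma>0$ and $\Gamma\ge\Gamma_K$. Then $\bar\lambda^K=K^{-1}\sum_{k=1}^K\lambda^k$ satisfies

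$$q^*-q(\bar\lambda^K)\le\frac{57R\,\Gamma}{\sqrt K}+\frac2K\sum_{k<K}\varepsilon_k.\tag{10}$$

**(b)** Fix any $B_i>0$, integers $1\le D_i\le K$, and $m=(I+5)K$. For every deterministic coordinator in the fixed-latency model, there are a binary instance of (3), with diameters $B_i$ and $\operatorname{dist}(0,\Lambda^*)\le R$, and a choice of optimal replies such that

$$q^*-q(\hat\lambda)\ge\frac{R}{\sqrt{10K}}\sum_iB_i\sqrt{D_i}.\tag{11}$$

Hence DA-SLR with (10) is worst-case optimal in this model within a factor of $255$.

**(c)** If $\sum_ks_k=\infty$, $\varepsilon_k\to0$, and $A_{i,k}\to0$ for every $i$, then $\lambda^k$ converges to a point $\lambda^*\in\Lambda^*$. For the stepsizes (6), it suffices that $\varepsilon_k\to0$ and $a_i(k)=o(k^{1/M})$. If, under (6), $a_i(k)=O(k^\beta)$ and $\varepsilon_k=O(k^{\beta-1/M})$ with $0\le\beta<1/M$, then

$$\|\lambda^k-\lambda^*\|=O(k^{\beta-1/M}).\tag{12}$$

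□

Parts (a) and (b) are the principal contribution. Part (c) supplies the conclusion of [1], with a rate, and requires neither bounded ages nor a unique optimum.

The proof has four steps. In Step 1, the dual error is reduced to the movement of multipliers (Propositions 1 and 2). In Step 2, that movement is bounded (Propositions 3–5). In Step 3, the lower bound is constructed (Proposition 6). In Step 4, the sequence of multipliers is studied (Propositions 7 and 8).

**Step 1 (Reduction to the Movement of Multipliers):** Write

$$\Delta_k=q^*-q(\lambda^{k+1}),\qquad e_k=L(x^k,\lambda^{k+1})-q(\lambda^{k+1}),\qquad E=\sum_{k<K}s_ke_k.$$

All three quantities are nonnegative. Let $\omega_{i,k}$ be the diameter of the set $\{\lambda^j:b_i(k)\le j\le k+1\}$.

*Proposition 1 (Lyapunov Inequality):* For every $z\in\Omega$,

$$\|\lambda^{k+1}-z\|^2\le\|\lambda^k-z\|^2+2s_k\big(q(\lambda^{k+1})-q(z)+e_k\big).\tag{13}$$

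Consequently, if $z^*$ is the point of $\Lambda^*$ nearest to $\lambda^0$, then

$$\|\lambda^n-z^*\|^2+2\sum_{k<n}s_k\Delta_k\le R^2+2E,\qquad 0\le n\le K.\tag{14}$$

*Proof:* The optimality condition for the projection in (5) gives

$$(\lambda^{k+1}-\lambda^k)^T(\lambda^{k+1}-z)\le s_kg(x^k)^T(\lambda^{k+1}-z)=s_k\big(L(x^k,\lambda^{k+1})-L(x^k,z)\big).$$

Twice the left-hand side is at least $\|\lambda^{k+1}-z\|^2-\|\lambda^k-z\|^2$. Since $L(x^k,z)\ge q(z)$, inequality (13) follows. Summation with $z=z^*$ gives (14). □

*Proposition 2 (Surrogate Gap):* For every $k$,

$$e_k\le\varepsilon_k+\sum_iH_iB_i\,\omega_{i,k}.\tag{15}$$

*Proof:* Follow the chain in (7). The initial gap is at most $\varepsilon_{i,k}$. Replacing $y_{n-1}$ by $y_n$ at the price $\lambda^{j_n}$ does not increase the gap. Each of the $h$ price changes along $\lambda^{j_1},\dots,\lambda^{j_h},\lambda^{k+1}$ increases it by at most $B_i\omega_{i,k}$. Sum over $i$. □

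*Remark 1:* Each step has length at most $Gs_k$, so $\omega_{i,k}\le GA_{i,k}$. For exact solvers and a constant stepsize $s$, (14) and (15) then bound the mean dual error by $R^2/(2sK)+sG\sum_iB_i\bar a_i$. Optimizing $s$ gives (1). Step 2 replaces this estimate of $\omega_{i,k}$.

**Step 2 (Upper Bound on the Movement):** Define step functions on $(0,\theta_K]$ by $\Delta(t)=\Delta_k$ and $e(t)=e_k$ for $t\in(\theta_k,\theta_{k+1}]$. Let $\nu$ be the measure with density $16\Delta+8e$ on $(0,\theta_K]$ and an atom of mass $4(R^2+2E)$ at zero. By (14),

$$\nu(\mathbb R)\le16\Big(\frac{R^2}2+E\Big)+8E+4(R^2+2E)=4(3R^2+8E).\tag{16}$$

This single measure controls the movement on every time scale.

*Proposition 3 (Movement Within a Window):* If $k<K$ and $w\ge A_{i,k}$, then

$$\omega_{i,k}^2\le\nu\big([\theta_{k+1}-2w,\ \theta_{k+1}]\big).\tag{17}$$

*Proof:* Put $\tau=\theta_{k+1}$ and $b=b_i(k)$. If $\tau\le2w$, the window contains the atom, and (14) gives $\omega_{i,k}^2\le4(R^2+2E)$.

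Otherwise, the interval $(\tau-2w,\tau-w]$ lies in $(0,\theta_b]$. Choose $t$ in this interval at which $\Delta$ is smallest, and let $p$ satisfy $t\in(\theta_{p-1},\theta_p]$. Then

$$p\le b,\qquad\theta_p>\tau-2w,\qquad w\big(q^*-q(\lambda^p)\big)=w\Delta(t)\le\int_{\tau-2w}^{\tau}\Delta.$$

For $b\le n\le k+1$, sum (13) over iterations $p,\dots,n-1$ with $z=\lambda^p$, and use $q\le q^*$ on $\Omega$:

$$\|\lambda^n-\lambda^p\|^2\le2(\theta_n-\theta_p)\Delta(t)+2\int_{\theta_p}^{\theta_n}e\le\int_{\tau-2w}^{\tau}(4\Delta+2e).$$

All points defining $\omega_{i,k}$ thus lie in one ball about $\lambda^p$. Their squared diameter is at most four times the right-hand side, which proves (17). □

When ages fluctuate, windows of very different lengths can overlap many times. This is corrected by enlarging the ages slightly. Fix $i$, write $A_k=A_{i,k}$, and define

$$\hat A_k=\max_{k\le j<K}\Big\{A_j-\frac{\theta_{j+1}-\theta_{k+1}}4\Big\},\qquad W_k=[\theta_{k+1}-2\hat A_k,\ \theta_{k+1}].$$

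Note that $\hat A_k\ge A_k\ge s_k$.

*Proposition 4 (Envelope of the Ages):* For every real $t$,

$$\sum_{k<K}s_k\hat A_k\le5\sum_{k<K}s_kA_k,\qquad\sum_{k<K:\ t\in W_k}\frac{s_k}{\hat A_k}\le5.\tag{18}$$

*Proof:* The envelope satisfies $\hat A_{K-1}=A_{K-1}$ and $\hat A_k=\max\{A_k,\hat A_{k+1}-s_{k+1}/4\}$. The indices therefore split into runs $p,\dots,j$ on each of which

$$\hat A_k=A_j-u_k/4,\qquad u_k=\theta_{j+1}-\theta_{k+1}.$$

Because $b_i$ is nondecreasing, $A_k\ge(A_j-u_k)_+$ on the run. The intervals $[u_k,u_k+s_k]$ tile $[0,U]$, where $U=\sum_{k=p}^js_k$. Hence

$$\begin{aligned}\sum_{k=p}^js_k\hat A_k&=\int_0^U\Big(A_j-\frac u4\Big)du+\frac18\sum_{k=p}^js_k^2\\&\le4\int_0^U(A_j-v)_+\,dv+\frac18\sum_{k=p}^js_k^2\le\Big(4+\frac18\Big)\sum_{k=p}^js_kA_k.\end{aligned}$$

The first inequality follows by substituting $v=u/4$. The second uses the monotonicity of the integrand and $s_k\le A_k$. Summation over the runs proves the first assertion.

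For the second assertion, assume the sum is nonempty. Let $p$ and $n$ be its smallest and largest indices, and put $\ell=\theta_{n+1}-t\le2\hat A_n$. Index $p$ contributes at most $1$. For $p<k\le n$, one has $\theta_k\ge\theta_{p+1}\ge t$. Therefore $\sum_{k=p+1}^ns_k\le\ell$, and the definition of the envelope gives $\hat A_k\ge\hat A_n-\ell/4\ge\ell/4$. These indices contribute at most $4$. □

*Proposition 5 (Square-Root Bound):* For every $i$,

$$\sum_{k<K}s_k\omega_{i,k}\le10\Big(\sum_{k<K}s_kA_{i,k}\Big)^{1/2}\sqrt{3R^2+8E}.\tag{19}$$

*Proof:* Apply the Cauchy–Schwarz inequality and Proposition 3 with $w=\hat A_k$:

$$\Big(\sum_{k<K}s_k\omega_{i,k}\Big)^2\le\Big(\sum_{k<K}s_k\hat A_k\Big)\Big(\sum_{k<K}\frac{s_k}{\hat A_k}\nu(W_k)\Big).$$

By (18), the first factor is at most $5\sum_ks_kA_{i,k}$. After exchanging the sum with integration against $\nu$, the second factor is at most $5\nu(\mathbb R)$. Now use (16). □

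**Step 3 (Lower Bound):** All subsystems are built on one hidden sequence of directions. A subsystem with latency $D_i$ reveals at most $2D_i$ further directions, but takes $D_i$ rounds to do so. Consequently, the subsystems together reveal at most two directions per round.

*Proposition 6 (A Hard Instance):* Under the hypotheses of part (b), there is an instance satisfying (11).

*Proof:* Let $u_1,\dots,u_{5K}\in\mathbb R^m$ be orthonormal vectors, to be selected below. For $1\le j\le\lfloor5K/D_i\rfloor$, define the $j$th block vector of subsystem $i$ by

$$v_{i,j}=\frac1{\sqrt{D_i}}\sum_{p=(j-1)D_i+1}^{jD_i}u_p.$$

Subsystem $i$ selects at most one block, which is a binary linear constraint. Selecting block $j$ has $f_i=0$ and $g_i=B_iv_{i,j}/\sqrt2$. Selecting none has $g_i=0$ and

$$f_i=\gamma_i:=RB_i\sqrt{D_i/(10K)}.$$

These functions are affine in the binary variables. The diameter is $B_i$, and selecting no blocks is feasible for (3). Moreover,

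$$q_i(\lambda)=\min\Big\{\gamma_i,\ \min_j\frac{B_i}{\sqrt2}v_{i,j}^T\lambda\Big\}.$$

The vector $R(5K)^{-1/2}\sum_pu_p$ has norm $R$ and gives $q_i=\gamma_i$ for all $i$. It is therefore optimal, and $q^*=\sum_i\gamma_i$. Each solver returns the optimal block of least index. The initial replies are first blocks and involve only $u_1,\dots,u_K$.

The vectors are selected as the coordinator runs, so that $u_1,\dots,u_{K+2n}$ are fixed before round $n$. The first $K+2$ are arbitrary orthonormal vectors. After each round $n<K$, two more are chosen, orthogonal to all earlier vectors and to all prices sent so far. After round $K$, the remaining vectors are chosen in the same way and orthogonal also to $\hat\lambda$. This is possible because there are at most $IK$ prices, including $\hat\lambda$, and $m=IK+5K$.

It remains to check that every reply is determined when it is needed. A price sent in round $n\le K-D_i$ is orthogonal to $u_p$ for all $p>K+2n$. The first block of subsystem $i$ lying wholly beyond index $K+2n$ ends before index $K+2n+2D_i$. That block and all later blocks have objective value $0<\gamma_i$. The optimal block of least index is thus that block or an earlier one. It is determined by vectors fixed before round $n+D_i$, as required. Since the coordinator is deterministic, its run on the completed instance coincides with the constructed run.

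Finally, $\hat\lambda$ is orthogonal to $u_p$ for $p>3K$. Since $D_i\le K$, every subsystem has a block wholly beyond index $3K$. Thus $q_i(\hat\lambda)\le0$ for all $i$, and $q^*-q(\hat\lambda)\ge\sum_i\gamma_i$. □

**Step 4 (Convergence of the Multipliers):** Put $d_k=\operatorname{dist}(\lambda^k,\Lambda^*)$ and $\delta_k=\max\{2e_k/\mu,\ Gs_k\}$.

*Proposition 7 (Approach to the Optimal Set):* For $p<k$,

$$d_k\le\max\Big\{\sup_{j\ge p}\delta_j,\ d_p-\frac\mu3(\theta_k-\theta_p)\Big\}.\tag{20}$$

*Proof:* In (13), take for $z$ the point of $\Lambda^*$ nearest to $\lambda^k$. By (4),

$$d_{k+1}^2\le d_k^2+2s_k(e_k-\mu d_{k+1}).$$

If $d_{k+1}>\delta_k$, then $d_k^2-d_{k+1}^2\ge\mu s_kd_{k+1}$ and $d_k\le d_{k+1}+Gs_k\le2d_{k+1}$. Dividing by $d_k+d_{k+1}$ gives $d_k-d_{k+1}\ge\mu s_k/3$. In every case, therefore, $d_{k+1}\le\max\{\delta_k,\ d_k-\mu s_k/3\}$. Iteration gives (20). □

The stepsizes (6) are not square summable when $M\ge2$. Drift along $\Lambda^*$ must therefore be excluded separately.

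*Proposition 8 (Confinement):* For affine functions $c_1,\dots,c_N$ on $\mathbb R^m$, there is a constant $\kappa$ with the following property. Suppose that $\eta>0$ and that a sequence $z^0,z^1,\dots$ satisfies, for all $j$ and $l$,

$$c_l(z^j)\ge-\eta,\qquad\|z^{j+1}-z^j\|\le\eta,\qquad z^{j+1}-z^j\in\operatorname{span}\{\nabla c_{l'}:c_{l'}(z^j)\le\eta\}.$$

Then $\|z^j-z^0\|\le\kappa\eta$ for all $j$.

*Proof:* Let $C$ bound the norms of the gradients. For a nonempty index set $J$, let $T_J$ be the span of its gradients. There are finitely many such sets, so one constant $\chi>0$ satisfies

$$\|v\|\le\chi\max_{l\in J}|\nabla c_l^Tv|\qquad\text{for all }J\text{ and all }v\in T_J.$$

Starting from $\rho_0=1$ and $\kappa_0=0$, define

$$\sigma_n=\chi(\rho_{n-1}+1)+1,\qquad\rho_n=\rho_{n-1}+C\sigma_n,\qquad\kappa_n=\kappa_{n-1}+\sigma_n.$$

The following claim is proved by induction on $n$: if $J=\{l:c_l(z^0)\le\rho_n\eta\}$ has at most $n$ elements, then $\|z^j-z^0\|\le\kappa_n\eta$ for all $j$. If $J$ is empty, the sequence is constant. This settles $n=0$.

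Otherwise, let $j^*\le\infty$ be the first index at which some function in $J$ exceeds $\rho_{n-1}\eta$. For every finite $j\le j^*$,

$$z^j-z^0\in T_J\qquad\text{and}\qquad\|z^j-z^0\|\le\sigma_n\eta.\tag{21}$$

Indeed, (21) holds at $j=0$. Suppose that it holds at some $j<j^*$. Every function outside $J$ then exceeds $(\rho_n-C\sigma_n)\eta=\rho_{n-1}\eta\ge\eta$ at $z^j$, so the next step lies in $T_J$. The functions in $J$ take values in $[-\eta,\rho_{n-1}\eta]$ at both $z^0$ and $z^j$. Hence $\|z^j-z^0\|\le\chi(\rho_{n-1}+1)\eta$, and (21) holds at $j+1$.

If $j^*=\infty$, the claim follows from (21). Otherwise, at $z^{j^*}$, all functions outside $J$ and at least one in $J$ exceed $\rho_{n-1}\eta$. Apply the claim for $n-1$ to the sequence starting at $z^{j^*}$, and add (21). This completes the induction. Take $\kappa=\kappa_N$. □

**Proof of the Main Theorem:**

*Part (a):* Put $Z=\sum_{k<K}s_k\varepsilon_k$. Propositions 2 and 5, followed by the arithmetic–geometric mean inequality, give

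$$E\le Z+10S_K\sqrt{3R^2+8E}\le Z+400S_K^2+\frac{3R^2+8E}{16}.$$

Thus $E\le2Z+800S_K^2+3R^2/8$. Substitution into (14) proves (9).

For a constant stepsize $s$, one has $A_{i,k}=sa_i(k)$ and $S_K=s\sqrt K\,\Gamma_K$. Divide (9) by $sK$ and use the concavity of $q$. Since $2\sqrt{800}<57$, the stated stepsize gives (10).

*Part (b):* Inequality (11) is Proposition 6. In the fixed-latency model, (10) applies with $\Gamma=\sum_iB_i\sqrt{2D_i}$. The ratio of the two bounds is $57\sqrt{20}<255$.

*Part (c):* By (15) and $\omega_{i,k}\le GA_{i,k}$,

$$e_k\le\varepsilon_k+G\sum_iH_iB_iA_{i,k}\to0.\tag{22}$$

Also, $s_k\le A_{i,k}\to0$. Hence $\delta_k\to0$. Letting first $k$ and then $p$ tend to infinity in (20) gives $d_k\to0$.

Consider the affine functions $c_x(\lambda)=L(x,\lambda)-q^*$ for $x\in V$, together with the coordinates $\lambda_l$ of the inequality rows. Put

$$\eta_k=\sup_{j\ge k}\big\{Gd_j+e_j+(G+G^2)s_j\big\},$$

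so that $\eta_k\to0$. For $j\ge k$, the hypotheses of Proposition 8 hold with $\eta=\eta_k$:

1. Every $c_x(\lambda^j)$ is at least $q(\lambda^j)-q^*\ge-Gd_j$, and the listed coordinates are nonnegative.
2. The step has length at most $Gs_j$.
3. The step is a combination of $\nabla c_{x^j}=g(x^j)$ and the unit vectors of the coordinates changed by the projection. Those coordinates satisfy $\lambda_l^j\le Gs_j$. Also, $c_{x^j}(\lambda^j)\le c_{x^j}(\lambda^{j+1})+G^2s_j\le e_j+G^2s_j$.

Therefore $\|\lambda^j-\lambda^k\|\le\kappa\eta_k$ for all $j\ge k$. The sequence is Cauchy, its limit $\lambda^*$ lies in $\Lambda^*$, and $\|\lambda^k-\lambda^*\|\le\kappa\eta_k$.

Now consider (6). Since $1-\alpha_k=1/(Mk)+O(k^{-1-r}\ln k)$, taking logarithms of $\prod_{j\le k}\alpha_j$ shows that $s_k\|g(x^k)\|$ is of exact order $k^{-1/M}$. The nonzero values of $\|g\|$ on $V$ form a finite set, so $s_k$ is of that order as well. In particular, $\sum_ks_k=\infty$. If $a_i(k)=o(k^{1/M})$, then $b_i(k)\ge k/2$ eventually, and $A_{i,k}=O(a_i(k)k^{-1/M})\to0$.

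Under the hypotheses of (12), inequality (22) shows that $e_k$ and $\delta_k$ are $O(k^{\beta-1/M})$. Apply (20) with $p=\lceil k/2\rceil$. The second entry of the maximum is eventually negative, because $d_p$ is bounded and $\theta_k-\theta_p\to\infty$. Thus $d_k$, and then $\eta_k$, are $O(k^{\beta-1/M})$. This proves (12). □

### D. Practical Implementations of the Method

In this subsection, all tolerances are zero, the initial solutions are optimal at $\lambda^0$, and some $B_i$ is positive.

*Unknown Delays and Horizon:* The stepsize in (10) uses one number that summarizes future delays. This requirement can be removed. If replies carry the indices $b_i(k)$, then at iteration $k$ the coordinator knows the nondecreasing quantity

$$N_{k+1}=\sum_iH_iB_i\Big(\sum_{j\le k}a_i(j)\Big)^{1/2}.$$

Let stage $n\in\mathbb Z$ consist of the iterations with $2^{n-1}<N_{k+1}\le2^n$, and use the stepsize $R/(2^n\sqrt{800})$ in that stage. At the first iteration $k_0$ of a stage, reset the multipliers to $\lambda^0$ before updating. Within the stage, use the stored initial solution of subsystem $i$ as long as $b_i(k)\le k_0$. No waiting is involved.

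*Corollary 1:* For every $K$, the average $\bar\lambda^K$ of the first $K$ updated multipliers of this scheme satisfies

$$q^*-q(\bar\lambda^K)\le\frac{228R}{\sqrt K}\sum_iH_iB_i\sqrt{\bar a_i}.$$

In particular, the error tends to zero whenever every mean age is $o(K)$.

*Proof:* Each stage is a run of (5) from $\lambda^0$ that satisfies Assumption 2, with ages no larger than $a_i(k)$. By (9), the sum of $\Delta_k$ over any initial part of stage $n$ is at most $R^2/s+800s4^n\le57R2^n$, where $s$ is the stepsize of that stage. If iteration $K-1$ belongs to stage $n$, then summation over stages gives at most $57R2^{n+1}<228RN_K$. Divide by $K$, and use $N_K=\sqrt K\,\Gamma_K$ and concavity. □

*Geometric Convergence:* If $\mu$ and bounds on the ages are known, restarting from the average gives a linear rate with the same dependence on delays.

*Corollary 2:* Suppose that $a_i(k)\le D_i$, and put $\Gamma=\sum_iH_iB_i\sqrt{D_i}$. The bound $R$ on the distance to $\Lambda^*$ can be halved by one completed solve of each subproblem, followed by $\lceil(114\Gamma/\mu)^2\rceil$ asynchronous iterations.

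*Proof:* The completed solves provide optimal initial solutions. By (10) and (4), the average is within $57R\Gamma/(\mu\sqrt K)\le R/2$ of $\Lambda^*$. □

## IV. Analytical Testing

Both examples are worked out by hand. No computational experiments are reported.

*Example 1 (Small Integer Programming Problem):* This example serves only to justify the anchor in Assumption 2. Consider one subsystem:

$$\min\{-z-5w:\ 3z+w=0,\ |z|\le2(1-w),\ z\in\mathbb Z,\ w\in\{0,1\}\}.$$

Relaxing the equality gives $q(\lambda)=\min\{-2|3\lambda-1|,\ \lambda-5\}$, whose unique maximizer is $1$.

Use (6) with $M\ge3$. The step lengths $t_k$ satisfy $t_{k+1}+t_{k+2}\ge(2/3+4/9)t_k>t_k$. Choose $|\lambda^0-1/3|<t_0$ outside the countable set of starting points from which signed sums of step lengths reach $1/3$.

Let the solver return $w=0$ and a value of $z$ with the sign of $1/3-\lambda^k$. It takes $|z|=1$ initially and after each crossing of $1/3$, and $|z|=2$ otherwise. The first step crosses $1/3$, and after each crossing the next one occurs within two steps. Every new reply therefore strictly improves on its predecessor at the current price. Nevertheless, $\lambda^k\to1/3$.

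Strict improvement alone is thus insufficient, even without delays. The theorem of [1] needs an additional condition such as Assumption 2.

*Example 2 (Generalized Assignment Problems):* Consider a feasible instance with $I$ machines, each able to accept at most $n$ jobs, and relax the assignment equalities. Two assignments to one machine differ in at most $2n$ coordinates, so $B_i\le\sqrt{2n}$. Feasibility allows $G=I\sqrt{2n}$. This order is reached when all machines select the same $n$ jobs.

Suppose that solvers are exact, that one machine has latency $D$, and that the others have latency $1$. The table lists bounds on the number of rounds needed for dual error $\epsilon$. The entries are in units of $nR^2/\epsilon^2$, with absolute constants omitted.

| Method and analysis | General $D$ | $D=I^2$ |
|---|---|---|
| Synchronous subgradient method | $I^2D$ | $I^4$ |
| DA-SLR, bound (1) | $I(I+D)$ | $I^3$ |
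| DA-SLR, bound (10) | $(I+\sqrt D)^2$ | $I^2$ |

For $D=I^2$, the last entry has the same order as when no machine is slow. The constants in (10) have not been optimized, so (1), which remains valid, may be numerically smaller for moderate $I$.

Outages are handled in the same way. If a machine that normally has bounded age is silent once for $\ell$ iterations, its mean age increases by $O(\ell^2/K)$. An outage of $\sqrt K$ iterations therefore leaves the order of (10) unchanged, although it raises the freshness constant of [1] to at least $\sqrt K$.

## V. Conclusion

For anchored surrogate solutions, the dual error of DA-SLR is controlled by $\sum_iB_i\sqrt{\bar a_i}$, without any bound on the largest delay. For fixed latencies and sufficiently many coupling constraints, this dependence is optimal among deterministic coordinators. With the original stepsizes and vanishing tolerances, the multipliers converge under ages $o(k^{1/M})$. Lower bounds for randomized coordinators, and for each individual irregular arrival schedule, are not established here.
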